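\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\G}{\mathbf{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\title{Between One-Point and Two-Point Feedback:\\ Kernel Approximation under Shared Noise of Arbitrary Roughness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel approximation of the gradient subtracts two noisy function values. Its complexity is understood when the two errors are unrelated (one-point feedback) and when they come from one Lipschitz realization (two-point feedback). We ask what happens when the realization is shared but rough. Let the increments of the noise have modulus $\omega$ in $L^p$. We show that in dimension $d$ a difference of radius $h$ sees the noise level $\omega(h/\sqrt{\min\{p,d\}})$, which can be much smaller than $\omega(h)$. For $\omega(t)=t^\gamma$ and strongly convex functions of smoothness order $\beta>2$, we prove that the minimax number of oracle calls for small accuracy $\eps$ is of order $d^2\min\{p,d\}^{-\gamma}\eps^{-(\beta-\gamma)/(\beta-1)}$, and that the minimax number of realizations is $d$ times smaller. For smooth convex functions in high dimension, with one pair of calls per realization, the minimax number of calls is of order $d^2\min\{p,d\}^{-\gamma}\eps^{-(3-\gamma)}$. An accelerated batched method attains these bounds without logarithmic losses.
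\end{abstract}

\section{Introduction}

In black-box optimization an algorithm sees only noisy values of the objective $f$. A standard approach builds a gradient estimate from these values and passes it to a first-order method. If $f$ has smoothness order $\beta>2$, the kernel approximation of Polyak and Tsybakov \cite{PT} makes the bias of this estimate small. Lobanov, Bashirov and Gasnikov \cite{LBG} combined it with acceleration and batching. For convex functions and noise level $\Delta$, their bounds are $N=\mathcal O(\eps^{-1/2})$ iterations and $T=\mathcal O(d\eps^{-1/2}+d^2\Delta^2\eps^{-2-2/(\beta-1)})$ oracle calls.

That paper explains why its central difference, despite using two points, counts as one-point feedback: the two values carry different realizations of the noise. It anticipates a better oracle complexity under two-point feedback. But sharing a realization does not help by itself, because one realization may take unrelated values at different points. The familiar improvement from $d^2$ to $d$ is proved for Lipschitz realizations.

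Many black boxes lie between these cases. A simulator with a fixed random seed, or a classification error on a fixed data point, is a rough function of $x$, although its expectation may be very smooth. This suggests a question: \emph{how much is a shared realization worth, as a function of its roughness?}

\subsection{Our contribution}

Suppose that the noise $\xi$ satisfies $\|\xi(x)-\xi(y)\|_{L^p}\le\omega(\|x-y\|)$, where $2\le p\le\infty$. The answer is expressed through
\begin{equation}\label{eq:V}
\boxed{V(h)=\frac dh\,\omega\Big(\frac h{\sqrt q}\Big),\qquad q=\min\{p,d\}.}
\end{equation}
\begin{itemize}
\item We prove that the noise contributes $\mathcal O(V(h)^2)$ to the variance of a gradient approximation of radius $h$ (Theorem~\ref{th:sphere}). This gives an accelerated method for every $\omega$ and $p$ (Theorem~\ref{th:upper}).
\item We prove matching lower bounds for strongly convex functions with $\beta>2$, and for convex functions with $\beta=2$ in high dimension (Theorem~\ref{th:lower}). For realizations that are H\"older of exponent $\gamma$, the sharp dimension factor is $d^{2-\gamma}$. If the H\"older condition holds only in mean square, the factor stays $d^2$.
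\item We show that one realization can serve $d$ pairs of queries at the cost of a constant factor. In the strongly convex case at high accuracy, no further reuse helps, even if whole realizations are disclosed (Theorem~\ref{th:reuse}).
\end{itemize}
For convex functions with $\beta>2$, a gap in the power of $\eps$ remains; see Section~\ref{sec:disc}.

\subsection{Related works}

\paragraph{One-point feedback.} Kernel methods are analysed in \cite{PT,BP,ACPT,LBG}. For strongly convex functions, Loginov et al.\ \cite{Log} and Zhang et al.\ \cite{Zh} recently proved that the complexity $d^2\eps^{-\beta/(\beta-1)}$ is sharp. The first of these papers also gives an accelerated method and a convex lower bound of order $\min\{d^{5/2}\eps^{-2},d^2\eps^{-2-2/\beta}\}$. These are the closest results to ours, and they correspond to a constant $\omega$. The Lipschitz systematic error in \cite{Log} is a different object from our noise: it is fixed for the whole run and cannot be averaged out.

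\paragraph{Two-point feedback.} For Lipschitz convex realizations, the optimal linear dependence on $d$ is due to Duchi et al.\ \cite{DJWW} and Shamir \cite{Sh}. The former also treat several queries per realization. This corresponds to a linear $\omega$ and $p=\infty$.

\paragraph{Common random numbers.} The simulation literature studies differences whose variance decays as a power of the spacing \cite{GY,LY}. In fixed dimension, the power of $\eps$ in our upper bounds comes from the same classical balance of bias and variance. For $\gamma=1/2$, the strongly convex exponent is also that of the smoothed maximum score estimator \cite{Ho}. To our knowledge, the dependence on $d$ and $p$ and the lower bounds for intermediate moduli are new.

\subsection{Paper organization}
Section~\ref{sec:form} describes the model. Section~\ref{sec:sphere} proves the inequality behind \eqref{eq:V}. Section~\ref{sec:main} gives the algorithm and the complexity bounds, which are discussed in Section~\ref{sec:disc}. Section~\ref{sec:concl} concludes. The appendix contains the remaining proofs.

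\section{Problem Formulation}\label{sec:form}

\paragraph{Notation.} Throughout, $d\ge3$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices and derivatives. The vector $\ee$ is uniform on the unit sphere. Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\beta$.

We seek $f^*=\min_{x\in\R^d}f(x)$.

\subsection{Assumptions on the objective function}

\begin{assumption}\label{as:f}
The function $f$ is $\mu$-strongly convex with $\mu\ge0$, its gradient is $L$-Lipschitz, and it has a minimizer with $\|x^*\|\le R$. For some $\beta\ge2$ and $l=\lceil\beta\rceil-1$,
\[
\|D^lf(x)-D^lf(y)\|\le L_\beta\|x-y\|^{\beta-l}\qquad\text{for all }x,y.
\]
For $\beta=2$ we set $L_\beta=L$.
\end{assumption}

\subsection{Assumptions on the gradient-free oracle}

A call specifies a point $x$ and an index $i$, and returns $\tilde f(x,i)=f(x)+\xi_i(x)$. The \emph{realizations} $\xi_1,\xi_2,\dots$ are independent copies of a jointly measurable random function $\xi$.

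\begin{assumption}\label{as:noise}
For some $p\in[2,\infty]$ and all $x\ne y$,
\[
\E[\xi(x)-\xi(y)]=0,\qquad \|\xi(x)-\xi(y)\|_{L^p}\le\omega(\|x-y\|).
\]
Here $\omega:(0,\infty)\to(0,\infty)$ is nondecreasing and $\omega(t)/t$ is nonincreasing.
\end{assumption}

The conditions on $\omega$ say that
\begin{equation}\label{eq:omega}
\min\{1,s\}\,\omega(t)\le\omega(st)\le\max\{1,s\}\,\omega(t).
\end{equation}
Thus multiplying $h$ by a constant changes $V(h)$ by at most a constant factor.

The main example is $\omega(t)=\Delta t^\gamma$ with $0\le\gamma\le1$. For $\gamma=0$ no cancellation between nearby points is promised, as in one-point feedback. A $\{0,1\}$-valued loss that differs at $x$ and $y$ with probability $\mathcal O(\|x-y\|)$ has $\gamma=1/2$ and $p=2$. Realizations with a uniformly bounded H\"older constant have $p=\infty$.

A method may be randomized and adaptive. It makes at most $T$ calls and uses at most $S$ realizations. It is \emph{$\eps$-accurate} if its output satisfies $\E f(\hat x)-f^*\le\eps$ for all objectives and noise laws obeying Assumptions~\ref{as:f} and~\ref{as:noise}. A \emph{two-point method} repeatedly chooses a pair of points and evaluates both on a fresh realization.

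\subsection{The main idea}

Two query points at distance $2h$ in a random direction are only about $h/\sqrt d$ apart along any fixed direction. A realization that is regular everywhere cannot fluctuate independently in all $d$ directions, so it behaves as if the points were that close. With only $p$ moments under control, the gain $\sqrt d$ is reduced to $\sqrt p$. Plane waves with a random direction attain this bound, and we use them as the noise in all lower bounds.

\section{Shared Noise on a High-Dimensional Sphere}\label{sec:sphere}

\subsection{Background}
We need the mean square of $\xi(x+h\ee)-\xi(x-h\ee)$. Assumption~\ref{as:noise} directly gives the bound $\omega(2h)^2$. For $\Delta$-Lipschitz realizations, concentration on the sphere improves it to $\mathcal O(\Delta^2h^2/d)$ \cite{Sh}. That argument needs control of the gradient of $\xi$, whereas our realizations may be discontinuous.

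\subsection{An inequality for an arbitrary modulus}

\begin{theorem}\label{th:sphere}
Under Assumption~\ref{as:noise}, for all $x$ and $h>0$, and for $\ee$ independent of $\xi$,
\[
\boxed{\E\big(\xi(x+h\ee)-\xi(x-h\ee)\big)^2\lesssim\omega\big(h/\sqrt q\big)^2.}
\]
\end{theorem}

The proof uses rare events. Two random points at distance about $q^{-1/2}$ fall into two prescribed sets of constant measure with probability at least $e^{-Cq}$. A moment of order $q$ detects events of this probability.

\begin{proof}
For $q<8$, use the bound $\omega(2h)^2$ and \eqref{eq:omega}. Otherwise put $k=q/2\ge4$ and $\rho=1-4/k$. Let $g,g'$ be $\rho$-correlated standard Gaussian vectors, and let $\ee=g/\|g\|$ and $\ee'=g'/\|g'\|$. For a fixed realization, define
\[
\phi(g)=\xi(x+h\ee),\qquad K=\big(\E_{g,g'}|\phi(g)-\phi(g')|^k\big)^{1/k},
\]
and let $M$ be a median of $\phi$. Apply \eqref{eq:reverse} to the sets $\{\phi\le M\}$ and $\{\phi\ge M+t\}$:
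\[
K^k\ge t^k\big(\tfrac12\Prob_g\{\phi\ge M+t\}\big)^{k/4}.
\]
The lower tail is treated in the same way, so $\Prob_g\{|\phi-M|\ge t\}\le4K^4/t^4$. Integration gives $\E_g(\phi-M)^2\le4K^2$. Hence $\E_g(\phi(g)-\phi(-g))^2\le16K^2$.

Since $2\le k\le p$, Jensen's inequality, Fubini's theorem and \eqref{eq:omega} give
\[
(\E_\xi K^2)^{1/2}\le\big(\E\,\omega(h\|\ee-\ee'\|)^k\big)^{1/k}\le\omega(h/\sqrt q)\Big(1+\sqrt q\,\big(\E\|\ee-\ee'\|^k\big)^{1/k}\Big).
\]
Finally,
\[
\|\ee-\ee'\|\le\frac{2\|g-g'\|}{\max\{\|g\|,\|g'\|\}}\le\frac{4\|g-g'\|}{\|g+g'\|}.
\]
The vectors $g-g'$ and $g+g'$ are independent, with covariances $2(1-\rho)I$ and $2(1+\rho)I$. As $k\le d/2$, the bounds \eqref{eq:chi} yield $(\E\|\ee-\ee'\|^k)^{1/k}\lesssim\sqrt{1-\rho}\lesssim q^{-1/2}$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Gradient approximation}

We use a kernel with finitely many nodes and sum over the nodes instead of sampling one, as in \cite{Log,Zh}. Put $J=\lceil l/2\rceil$ and $r_j=j/J$. Let $w_1,\dots,w_J$ solve the Vandermonde system
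\[
\sum_jw_jr_j=1,\qquad\sum_jw_jr_j^{2i+1}=0\quad(1\le i<J).
\]
Fix an integer $m\in[1,d]$ and a batch size $B$ divisible by $m$. For independent directions $\ee_1,\dots,\ee_B$, set
\begin{equation}\label{eq:est}
\G(x)=\frac1B\sum_{b=1}^B\sum_{j=1}^Jd\,w_j\,\frac{\tilde f(x+hr_j\ee_b,i_{bj})-\tilde f(x-hr_j\ee_b,i_{bj})}{2h}\,\ee_b.
\end{equation}
For each $j$, the indices $b$ are split into groups of size $m$, and each group receives one fresh realization. The choice $m=1$ gives a two-point method.

\begin{lemma}\label{lem:est}
Under Assumptions~\ref{as:f} and~\ref{as:noise}, with $\delta=CL_\beta h^{\beta-1}$,
\[
\|\E\G(x)-\nabla f(x)\|\le\delta,\qquad
\E\|\G(x)-\E\G(x)\|^2\le\frac{2d}B\|\nabla f(x)\|^2+\frac CB\big(d\delta^2+V(h)^2\big).
\]
\end{lemma}

\begin{proof}
\emph{Contribution of the objective.} For $\|v\|\le1$ let
\[
\phi(v)=\frac1{2h}\sum_jw_j\big(f(x+hr_jv)-f(x-hr_jv)\big)-\dotp{\nabla f(x)}v.
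\]
Differentiate in $v$ and expand $\nabla f$ at $x$ to order $l-1$. The odd terms cancel by symmetry and the even terms by the choice of the $w_j$. So $\|\nabla\phi\|\lesssim L_\beta h^{\beta-1}$. Since $\phi$ is odd, \eqref{eq:sphere} gives $\E\phi(\ee)^2\le\delta^2/d$, and then $\|d\,\E[\phi(\ee)\ee]\|\le\delta$. The noiseless term for one direction is $d(\dotp{\nabla f(x)}\ee+\phi(\ee))\ee$. Its bias is therefore at most $\delta$, and its second moment is at most $2d\|\nabla f(x)\|^2+2d\delta^2$.

\emph{Contribution of the noise.} This part has mean zero given the directions, so it is uncorrelated with the first part. Fix $j$ and one group, and write $D(\ee)=\xi(x+hr_j\ee)-\xi(x-hr_j\ee)$. By \eqref{eq:sphere},
\[
\E\Big\|\sum_{b=1}^mD(\ee_b)\ee_b\Big\|^2=m\,\E D^2+m(m-1)\,\E_\xi\big\|\E_\ee[D(\ee)\ee]\big\|^2\le m\Big(1+\frac md\Big)\E D^2.
\]
By Theorem~\ref{th:sphere} this is $\lesssim m\,\omega(h/\sqrt q)^2$. Add the variances of the $B/m$ independent groups, multiply by $(d/(2hB))^2$, and use the triangle inequality over $j$.
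\end{proof}

\subsection{Accelerated method with shared realizations}

\begin{algorithm}[ht]
\caption{Accelerated kernel method with shared realizations}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0=z_0$, iteration number $N$, batch size $B\ge d$, radius $h$, group size $m$.
\FOR{$k=0$ \textbf{to} $N-1$}
\STATE $y_k\gets(kx_k+2z_k)/(k+2)$, and compute $\G_k=\G(y_k)$ by \eqref{eq:est}
\STATE $x_{k+1}\gets y_k-\G_k/(10L)$
\STATE $z_{k+1}\gets z_k-(k+1)\G_k/(200L)$
\ENDFOR
\STATE \textbf{Return:} $x_N$
\end{algorithmic}
\end{algorithm}

The outer iteration is the one studied in \cite{VBS,LBG}, with explicit coefficients. We use the following variant of their estimates, which needs no bound on the iterates. It is proved in Appendix~\ref{app:acc}.

\begin{lemma}\label{lem:acc}
Let $\varphi$ be convex with an $L$-Lipschitz gradient and a minimizer $x^*$. Suppose that, conditionally on the past, $\|\E\G_k-\nabla\varphi(y_k)\|\le\delta$ and $\E\|\G_k\|^2\le5\|\nabla\varphi(y_k)\|^2+\sigma^2$. Then
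\[
\E\varphi(x_N)-\varphi(x^*)\lesssim\frac{L\|x_0-x^*\|^2}{N^2}+\frac{N\sigma^2}L+\frac{N^2\delta^2}L.
\]
If $\delta=0$, the same holds for an arbitrary point $x^*$.
\end{lemma}

Define three radii:
\[
h_\mu=\Big(\frac{\sqrt{\mu\eps}}{L_\beta}\Big)^{\frac1{\beta-1}},\qquad h_R=\Big(\frac\eps{L_\beta R}\Big)^{\frac1{\beta-1}},\qquad h_L=\sqrt{\frac\eps L}.
\]

\begin{theorem}[Upper bounds]\label{th:upper}
Let Assumptions~\ref{as:f} and~\ref{as:noise} hold, let $\eps\le LR^2/2$, and let $1\le m\le d$. Algorithm~\ref{alg}, started at $0$, is $\eps$-accurate with $N$ iterations, $T$ calls and $S=T/(2m)$ realizations in each of the following cases.
\begin{enumerate}
\item[(a)] For $\mu\ge0$ and $h=ch_R$:
\[
\boxed{N\lesssim\sqrt{LR^2/\eps},\qquad T\lesssim dN+R^2V(h_R)^2/\eps^2.}
\]
\item[(b)] For $\mu\ge0$, $J=1$ and $h=h_L$:
\[
\boxed{N\lesssim\sqrt{LR^2/\eps},\qquad T\lesssim dLR^2/\eps+R^2V(h_L)^2/\eps^2.}
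\]
\item[(c)] For $\mu>0$ and $h=ch_\mu$, with restarts:
\[
\boxed{N\lesssim\sqrt{L/\mu}\,\ln(LR^2/\eps),\qquad T\lesssim dN+V(h_\mu)^2/(\mu\eps).}
\]
\end{enumerate}
\end{theorem}

The radius and the iteration count do not depend on the noise, which affects only the batch size. Conversely, for a given $B\ge d$, $\omega(t)=\Delta t^\gamma$ and $L=L_\beta=R=1$, the proof of (a) shows that the method tolerates the noise level
\[
\Delta\asymp q^{\gamma/2}\,\eps^{\frac34+\frac{1-\gamma}{\beta-1}}\,B^{1/2}/d.
\]
At $\gamma=0$ this is the large-batch level of \cite{LBG}. Sharing multiplies it by $(\sqrt q/h_R)^\gamma$.

\begin{proof}
We have $T=2JNB$ for one run. All batch sizes below are rounded up to multiples of $m$.

\emph{Case (a).} Since $B\ge d$, Lemma~\ref{lem:est} gives the hypotheses of Lemma~\ref{lem:acc} for $\varphi=f$ and $\sigma^2\lesssim\delta^2+V(h)^2/B$. Thus
\begin{equation}\label{eq:run}
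\E f(x_N)-f^*\lesssim\frac{L\|x_0-x^*\|^2}{N^2}+\frac{NV(h)^2}{LB}+\frac{N^2\delta^2}L.
\end{equation}
Choose $N\asymp\sqrt{LR^2/\eps}$ for the first term, $h=ch_R$ for the third, and $B\asymp d+NV(h)^2/(L\eps)$ for the second.

\emph{Case (b).} Let $f_h$ be the average of $f$ over a ball of radius $h$. It is convex with an $L$-Lipschitz gradient, and $f\le f_h\le f+Lh^2/2$. The divergence theorem gives $\E\G=\nabla f_h$. By Lemma~\ref{lem:est} with $\beta=2$,
\[
\E\|\G\|^2\le5\|\nabla f_h\|^2+C\big(dL^2h^2+V(h)^2\big)/B.
\]
Apply Lemma~\ref{lem:acc} to $f_h$ with zero bias, comparing with the minimizer of $f$. Take $N$ as in (a) and $B\asymp d+N(dL\eps+V(h)^2)/(L\eps)$.

\emph{Case (c).} Put $K=\lceil\log_2(LR^2/\eps)\rceil$ and $\eps_s=2^{K-s}\eps$. Run $K$ stages of $N_0\asymp\sqrt{L/\mu}$ iterations, each starting from the previous output. In stage $s$ use $B_s\asymp d+N_0V(h)^2/(L\eps_s)$. We have $\|x_0-x^*\|^2\le2(f(x_0)-f^*)/\mu$, and $\delta^2\le c\mu\eps$. So \eqref{eq:run} shows by induction that the expected error after stage $s$ is at most $\eps_s$. Finally, $\sum_sN_0B_s\lesssim dN_0K+V(h)^2/(\mu\eps)$.
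\end{proof}

\subsection{Lower bounds}

For $\mu>0$ put
\[
\bar h_\mu=\max\big\{h_\mu,\sqrt{\eps/\mu}\big\},\qquad T_*=V(\bar h_\mu)^2/(\mu\eps).
\]

\begin{theorem}[Two-point methods]\label{th:lower}
For every $\omega$ and $p$ as in Assumption~\ref{as:noise}, every $\eps$-accurate two-point method obeys the following bounds.
\begin{enumerate}
\item[(a)] If $L\ge3\mu>0$ and $\eps\le c\mu R^2$, then $\boxed{T\gtrsim T_*}$.
\item[(b)] If $\mu=0$ and $\eps\le c\min\{LR^2,L_\beta R^\beta\}$, then
\[
\boxed{T\gtrsim\min\big\{R^2V(\bar h)^2/\eps^2,\ 2^d\big\},\qquad\bar h=\max\big\{h_L,\ (\eps/L_\beta)^{1/\beta},\ Rd^{-1/4}\big\}.}
\]
\end{enumerate}
\end{theorem}

The noise law in the proof (Appendix~\ref{app:two}) is the same for all objectives and may be known to the method. The next result, proved in Appendix~\ref{app:reuse}, lets the method return to any realization at any time.

\begin{theorem}[Arbitrary reuse]\label{th:reuse}
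Let $L\ge3\mu>0$, $\eps\le c\mu R^2$ and $T_*\ge Cd^2$. Every $\eps$-accurate method satisfies
\[
\boxed{T\gtrsim T_*,\qquad S\gtrsim T_*/d.}
\]
The second bound holds even if the method sees the $S$ functions $\tilde f(\cdot,i)$ in full.
\end{theorem}

Substituting a power modulus into the three theorems gives the rates stated in the abstract.

\begin{corollary}\label{cor}
Let $\omega(t)=\Delta t^\gamma$ with $0\le\gamma\le1$.
\begin{enumerate}
\item[(a)] Let $\beta>2$, $L\ge3\mu>0$, $\eps\le c\mu R^2$ and $L_\beta(\eps/\mu)^{(\beta-2)/2}\le\mu$. The minimax number of calls of two-point methods is
\[
T\asymp\frac{d^2\Delta^2}{\min\{p,d\}^\gamma}\;L_\beta^{\frac{2(1-\gamma)}{\beta-1}}\;(\mu\eps)^{-\frac{\beta-\gamma}{\beta-1}}
\]
whenever this quantity is at least $d\sqrt{L/\mu}\ln(LR^2/\eps)$. If it is also at least $Cd^2$, it is the minimax number of calls of all methods, and the minimax number of realizations is of order $T/d$. One method attains both. All these conditions on $\eps$ hold once $\eps$ is small enough.
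\item[(b)] Let $\beta=2$, $\mu=0$, $\eps\le cLR^2$ and $d\ge(LR^2/\eps)^2$. The minimax number of calls of two-point methods is
\[
T\asymp\frac{d^2\Delta^2}{\min\{p,d\}^\gamma}\;\frac{L^{1-\gamma}R^2}{\eps^{3-\gamma}}
\]
whenever this quantity lies between $dLR^2/\eps$ and $2^d$.
\end{enumerate}
\end{corollary}

\section{Discussion and Further Work}\label{sec:disc}

Classical two-point feedback improves the dependence on both $\eps$ and $d$. Corollary~\ref{cor} shows that these gains have different sources. The gain in $\eps$ needs only mean-square continuity of the noise. The gain in $d$ needs higher moments, grows as $p^\gamma$, and is complete at $p=d$. Beyond that point, even an almost sure H\"older bound adds nothing.

Sharing can help when the worst-case bound on the difference suggests otherwise. For bounded Lipschitz noise, $\omega(t)=\min\{\Delta,Mt\}$ and $p=\infty$, that bound shows a cancellation only if $h\ll\Delta/M$. By \eqref{eq:V}, the complexity improves as soon as $h\ll\sqrt d\,\Delta/M$.

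Two limitations remain. First, for convex functions with $\beta>2$, our upper bound uses the radius $\eps^{1/(\beta-1)}$ and our lower bound uses $\eps^{1/\beta}$. The same gap appears in \cite{Log} for independent noise. It shrinks as $\gamma$ grows and vanishes at $\gamma=1$, but we do not close it.

Second, Theorem~\ref{th:reuse} assumes $T_*\ge Cd^2$. The bound on $S$ needs such a condition. Indeed, let $\omega\equiv\Delta$, $p=\infty$ and $\bar h_\mu=h_\mu$. One fully observed realization determines $\nabla f$, by finite differences, up to $C(\Delta/h+L_\beta h^{\beta-1})$. So $S=1$ suffices when $T_*\le cd^2$. We do not know whether the bound on $T$ needs the condition.

\section{Conclusion}\label{sec:concl}

One-point and two-point feedback are the ends of a scale indexed by the modulus and the moments of the noise increments. On this scale, the noise level in the kernel method is replaced by $\omega(h/\sqrt{\min\{p,d\}})$, while the accelerated iteration count is unchanged. In the regimes of Corollary~\ref{cor}, the resulting oracle complexity is minimax optimal.

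\appendix

\section{Auxiliary Facts and Results}

\paragraph{The sphere.} For a square-integrable $\phi$, and for an $M$-Lipschitz $\psi$ with $\E\psi(\ee)=0$,
\begin{equation}\label{eq:sphere}
\|\E[\phi(\ee)\ee]\|^2\le\E\phi(\ee)^2/d,\qquad\E\psi(\ee)^2\le M^2/(d-1).
\end{equation}
These are the Cauchy--Schwarz and Poincar\'e inequalities. For a unit vector $v$, the variable $X=\sqrt d\dotp\ee v$ has a symmetric unimodal density bounded by $1$. It satisfies $\E X^2=1$, $\E e^{tX}\le e^{t^2/2}$ and $|X|\le\sqrt d$. Hence $\|X\|_{L^{2p}}\lesssim\sqrt q$.

\paragraph{Gaussian norms.} For $g\sim\mathcal N(0,I_d)$, $d\ge8$ and $1\le k\le d/2$, the formula for chi-square moments gives
\begin{equation}\label{eq:chi}
(\E\|g\|^k)^{1/k}\lesssim\sqrt d,\qquad(\E\|g\|^{-k})^{1/k}\lesssim1/\sqrt d.
\end{equation}
For $Y\sim\mathcal N(a,s^2I_k)$ with any mean $a$,
\begin{equation}\label{eq:small}
\Prob\{\|Y\|\le t\}\le\big(et^2/(ks^2)\big)^{k/2}.
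\end{equation}

\paragraph{Reverse hypercontractivity \cite{Bo,MORSS}.} For $\rho$-correlated standard Gaussian vectors with $0\le\rho<1$, and measurable sets $E,E'$,
\begin{equation}\label{eq:reverse}
\Prob\{g\in E,\ g'\in E'\}\ge\big(\Prob\{g\in E\}\,\Prob\{g\in E'\}\big)^{1/(1-\rho)}.
\end{equation}

\paragraph{Entropy inequalities.} The law $\mathcal N(0,I/d)$, conditioned on a convex set with nonempty interior, satisfies the logarithmic Sobolev inequality \cite{BL}
\begin{equation}\label{eq:lsi}
\E[\ell\ln\ell]-\E\ell\,\ln\E\ell\le\frac1{2d}\,\E\frac{\|\nabla\ell\|^2}\ell
\end{equation}
for $\ell\ge0$ with $\sqrt\ell$ locally Lipschitz. For probability measures $P,Q$ and an event $E$, data processing gives
\begin{equation}\label{eq:fano}
P(E)\ln\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\ln2.
\end{equation}

\paragraph{Cutoffs and H\"older constants.} We write $\chi$ for a smooth radial function with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Its profile is fixed, so its derivatives have dimension-free bounds. If $\|D^js\|\le Mh^{-j}$ for $j=l,l+1$, then $s$ satisfies the H\"older condition of Assumption~\ref{as:f} with constant $2Mh^{-\beta}$.

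\paragraph{The prior.} The density $\nu(t)=\cos^2(\pi t/2)$ on $[-1,1]$ has Fisher information $\pi^2$. Let $\varpi$ be the density of $\theta=\tau n^{-1/2}(t_1,\dots,t_n)$, where the $t_i$ are independent with density $\nu$. Then $\|\theta\|\le\tau$ and $\E\|\nabla\ln\varpi(\theta)\|^2=\pi^2n^2/\tau^2$.

\section{Proof of Lemma~\ref{lem:acc}}\label{app:acc}

Put $\eta=1/(10L)$, $a_k=(k+1)/(200L)$, $b_k=k(k+1)/(400L)$ and $v_k=\nabla\varphi(y_k)$. Conditionally on the past,
\begin{align*}
\E\varphi(x_{k+1})&\le\varphi(y_k)-\tfrac\eta4\|v_k\|^2+\tfrac\eta2\delta^2+\tfrac\eta{20}\sigma^2,\\
\tfrac12\E\|z_{k+1}-x^*\|^2&\le\tfrac12\|z_k-x^*\|^2-a_k\dotp{v_k}{z_k-x^*}+a_k\delta\|z_k-x^*\|+\tfrac12a_k^2\big(5\|v_k\|^2+\sigma^2\big).
\end{align*}
We have $b_{k+1}=b_k+a_k$ and $a_k(z_k-y_k)=b_k(y_k-x_k)$. So convexity gives
\[
a_k\dotp{v_k}{z_k-x^*}\ge b_{k+1}\big(\varphi(y_k)-\varphi(x^*)\big)-b_k\big(\varphi(x_k)-\varphi(x^*)\big).
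\]
Also $\frac52a_k^2\le\frac\eta4b_{k+1}$. Therefore $\Phi_k=\E[b_k(\varphi(x_k)-\varphi(x^*))+\frac12\|z_k-x^*\|^2]$ satisfies
\[
\Phi_{k+1}\le\Phi_k+a_k\delta\,\E\|z_k-x^*\|+\eta b_{k+1}(\delta^2+\sigma^2).
\]
If $\delta=0$, sum over $k$ and divide by $b_N\asymp N^2/L$. Otherwise $x^*$ is a minimizer, so $\E\|z_k-x^*\|\le\sqrt{2\Phi}$ with $\Phi=\max_{k\le N}\Phi_k$. Sum over $k$ and use $b_N\delta\sqrt{2\Phi}\le\Phi/2+b_N^2\delta^2$ to obtain
\[
\Phi\le\|x_0-x^*\|^2+2b_N^2\delta^2+2N\eta b_N(\delta^2+\sigma^2).
\]
Dividing by $b_N$ completes the proof.\qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:two}

\subsection{The noise and the information in one pair}

Fix $h>0$ and put $A=c_0\,\omega(h/\sqrt q)$. We use random Fourier features \cite{RR}. Let $u_1,u_2,u_3$ be independent and uniform on the sphere of radius $\sqrt d$. Independently, let $a=(a_0,\dots,a_6)$ have independent coordinates with density $\nu$. Define
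\[
\Phi(x)=\big(\cos\dotp{u_j}{x/h},\ \sin\dotp{u_j}{x/h}\big)_{j\le3}\in\R^6,\qquad\xi(x)=A\dotp a{(1,\Phi(x))}.
\]
This noise is centered, and
\[
\|\xi(x)-\xi(y)\|_{L^p}\lesssim A\min\{1,\sqrt q\,\|x-y\|/h\}.
\]
By \eqref{eq:omega}, it satisfies Assumption~\ref{as:noise} if $c_0$ is small.

We make the oracle more informative. For a queried pair $(x,y)$, put $D=\Phi(x)-\Phi(y)$ and $v=(-\dotp D{\Phi(x)},D)/\|D\|^2$, with $v=0$ if $x=y$. After the pair is chosen, we reveal $u_1,u_2,u_3$ and
\[
Z=a+A^{-1}\big[f(x)(1,0,\dots,0)+(f(x)-f(y))\,v\big].
\]
The two oracle values are $A\dotp Z{(1,\Phi(x))}$ and $A\dotp Z{(1,\Phi(y))}$, so the method loses nothing.

Let $f$ depend smoothly on a parameter $\vartheta$. The history $H$ consists of the method's internal randomness and all revealed data. Its likelihood $\ell_\vartheta(H)$ is a product of shifted copies of $\nu$, seven for each pair. Hence $\nabla_\vartheta\ln\ell=\sum_tU_t$, where pair $t$ contributes
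\[
U_t=-A^{-1}\big[b_0\nabla_\vartheta f(x)+\dotp bv\big(\nabla_\vartheta f(x)-\nabla_\vartheta f(y)\big)\big],\qquad b_i=\nu'(a_i)/\nu(a_i).
\]
Say that a vector-valued map $\psi$ has \emph{size $G$} on the pair $(x,y)$ if
\[
\|\psi(x)\|\le G,\qquad\|\psi(y)\|\le G,\qquad\|\psi(x)-\psi(y)\|\le G\|x-y\|/h.
\]

\begin{lemma}\label{lem:score}
Condition on $\vartheta$ and on the history before pair $t$. Then $\E U_t=0$. If $\Pi$ is an orthogonal projection and $\Pi\nabla_\vartheta f$ has size $G$ on this pair, then $\E\|\Pi U_t\|^2\lesssim G^2/A^2$.
\end{lemma}

\begin{proof}
The $b_i$ are centered, have variance $\pi^2$, and are independent of each other and of $v$. This gives $\E U_t=0$ and settles the case $x=y$. Otherwise put $r=\|x-y\|/h$ and $\bar r=\min\{1,r\}$. Since $\|v\|\le2/\|D\|$,
\[
\E\|\Pi U_t\|^2\lesssim A^{-2}G^2\big(1+\bar r^2\,\E\|D\|^{-2}\big).
\]
Now $\|D\|^2=4\sum_{j\le3}\sin^2(rX_j/2)$, where the $X_j$ are independent copies of $X$. For $s\le1$, the set $\{t:|\sin(rt/2)|\le s\}$ consists of intervals of length at most $2\pi s/r$, repeated with period $2\pi/r$. A unimodal density bounded by $1$ sums to at most $2+r/(2\pi)$ over any grid with that period. Hence this set has probability at most $Cs/\bar r$. Thus $\Prob\{\|D\|\le s\}\le(Cs/\bar r)^3$, and integration gives $\E\|D\|^{-2}\lesssim\bar r^{-2}$.
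\end{proof}

The next lemma is the van Trees inequality \cite{GL}, restricted to a subspace that may shrink during the run.

\begin{lemma}\label{lem:vt}
Let $\theta\in\R^n$ have density $\varpi$. Let $\Pi_1,\Pi_2,\dots$ be orthogonal projections with decreasing ranges, where $\Pi_t$ is a function of the history before pair $t$. Denote the last one by $\Pi$. If $\Pi_t\nabla_\theta f$ always has size $G$ on pair $t$, then every bounded estimator satisfies
\[
\E\|\hat\theta-\theta\|^2\ge\frac{(\E\operatorname{rank}\Pi)^2}{10n^2/\tau^2+CTG^2/A^2}.
\]
\end{lemma}

\begin{proof}
Put $M_t=\nabla\ln\varpi(\theta)+\sum_{s\le t}U_s$ and $\Pi_0=I$, and let $M$ be the last $M_t$. By Lemma~\ref{lem:score},
\[
\E\|\Pi_tM_t\|^2=\E\|\Pi_tM_{t-1}\|^2+\E\|\Pi_tU_t\|^2\le\E\|\Pi_{t-1}M_{t-1}\|^2+CG^2/A^2.
\]
So $\E\|\Pi M\|^2$ is at most the stated denominator. For a fixed history, $\hat\theta$ and $\Pi$ do not depend on $\theta$, and $\varpi(\theta)\ell_\theta(H)$ is a compactly supported $C^1$ function of $\theta$. Integration by parts gives $\E\dotp{\hat\theta-\theta}{\Pi M}=\E\operatorname{rank}\Pi$. Apply Cauchy--Schwarz.
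\end{proof}

\subsection{The strongly convex case}

Take $n=d$, $\tau=13\sqrt{\mu\eps}$, $h=C\bar h_\mu$, and
\[
f_\theta(x)=\mu\|x\|^2-\dotp\theta x\chi(x/h).
\]
The $j$th derivative of the second term is $\lesssim\tau h^{1-j}$ for $j\le l+1$. So for large $C$, the Hessian of $f_\theta$ lies between $\mu I$ and $3\mu I$, and the H\"older condition holds. The minimizer is $\theta/(2\mu)$, whose norm is less than $\min\{h,R\}$.

Let $\hat\theta$ be the projection of $2\mu\hat x$ onto the ball of radius $\tau$. Then $f_\theta(\hat x)-f_\theta^*\ge\|\hat\theta-\theta\|^2/(8\mu)$. The map $\nabla_\theta f=-x\chi(x/h)$ has size $Ch$ on every pair. If $T\le cd^2A^2/(h\tau)^2$, Lemma~\ref{lem:vt} with $\Pi_t=I$ gives an average error of at least $\tau^2/(160\mu)>\eps$. Since $d^2A^2/(h\tau)^2\asymp T_*$, part (a) follows.

\subsection{The convex case}

We let $\theta$ influence the objective only near an unknown subspace. We recall this device from Rajaraman's lower bound for bandit convex optimization \cite{Ra}; see \cite{Log} for the highly smooth bound under independent noise.

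\paragraph{The functions.} Rescale so that $R=1$. Put $n=\lfloor d/2\rfloor$ and write $z=(x,y)\in\R^n\times\R^{d-n}$. Let $\theta$ have density $\varpi$, where $\tau\le1/4$ is a small constant. Independently, let $W\in\R^{(d-n)\times n}$ have independent $\mathcal N(0,1/d)$ entries, conditioned on $\|W\|\le3$. Before conditioning $\E\|W\|\le\sqrt2$, so this event has probability at least $1/2$.

Let $\Psi(z)=\psi(\|z\|)$, where $\psi$ is smooth and convex, vanishes on $[0,1/2]$, and has $\psi''=1$ on $[1,\infty)$. For $h\le1$ and a large constant $K$, define
\begin{gather*}
Q(x,s)=\|x\|^2+\sqrt{1+\|s\|^2}-\dotp\theta x\chi(s),\qquad s(z)=(y-Wx)/h,\\
F(z)=\chi(z)\,Q(x,s(z))+Kh^{-2}\Psi(z).
\end{gather*}
On $\|x\|\le2$, the last term of $Q$ has Hessian of norm at most $C\tau$, and it vanishes for $\|s\|\ge2$. The middle term is convex, with Hessian at least $cI$ for $\|s\|\le2$. Hence $Q-\frac12\|x\|^2$ is convex on $\|x\|\le2$ when $\tau$ is small, and $F$ is convex on $\|z\|\le1$. On $1\le\|z\|\le2$, the Hessian of $\chi Q$ has norm at most $Ch^{-2}$, which the term with $\Psi$ dominates. Outside this region $\chi Q=0$. So $F$ is convex on $\R^d$.

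Moreover, $\|D^jF\|\lesssim h^{-j}$ for $2\le j\le l+1$, and the minimizer is $(\theta/2,W\theta/2)$, of norm at most $1/2$. On the unit ball, $F(z)-F^*\ge\frac12\|x-\theta/2\|^2$. On its boundary, and by convexity outside it, $F(z)-F^*\ge K\psi(1)\ge1$. Given an output $\hat z=(\hat x,\hat y)$, let $\hat\theta$ be the projection of $2\hat x$ onto the ball of radius $\tau$. In all cases
\begin{equation}\label{eq:growth}
F(\hat z)-F^*\ge\|\hat\theta-\theta\|^2/8.
\end{equation}
Put $f=\lambda F$ with $\lambda=3000\eps/\tau^2$, and choose
\[
h=\max\{Ch_L,\ C(\eps/L_\beta)^{1/\beta},\ d^{-1/4}\}\asymp\bar h.
\]
Then $h\le1$ by the hypothesis on $\eps$, and $f$ satisfies Assumption~\ref{as:f}. It suffices to show that the method fails if
\begin{equation}\label{eq:budget}
T\le c_1\,d^2A^2/(\lambda h)^2\qquad\text{and}\qquad T\le2^d,
\end{equation}
where $c_1$ is a small constant.

\paragraph{Little is learned about $W$.} We have $\nabla_WF=-h^{-1}\chi(z)\,\nabla_sQ\,x^\top$. In the Frobenius norm, this map is bounded by $C/h$ and is $C/h^2$-Lipschitz in $z$. So $\nabla_Wf$ has size $C\lambda/h$ on every pair. Apply \eqref{eq:lsi} to $W\mapsto\ell_{W,\theta}(H)$, and integrate over $H$ and $\theta$. By Lemma~\ref{lem:score} and \eqref{eq:budget}, the conditional mutual information satisfies
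\begin{equation}\label{eq:info}
I(W;H\mid\theta)\le\frac1{2d}\,\E\|\nabla_W\ln\ell\|_F^2\lesssim\frac{T\lambda^2}{dh^2A^2}\le\frac{c_1d}{h^4}\le c_1d^2.
\end{equation}

\paragraph{Few directions of the subspace are found.} Go through the query points in order. Call $(x,y)$ a \emph{hit} if $\|y-Wx\|\le2h$ and $x$ is at distance more than $K_1h$ from the span of the $x$-components of earlier hits. Here $K_1$ is a large constant. Put $j=\lceil n/2\rceil$.

First consider a fixed list of $T$ points. If there are at least $j$ hits, some ordered $j$-tuple satisfies both conditions, with distances measured to the span of its own earlier members. For the unconditioned Gaussian matrix, given the images of the earlier members, $Wx$ is Gaussian with covariance $s^2I$ and $s^2\ge K_1^2h^2/d$. By \eqref{eq:small} and $d-n\ge d/2$, it lies within $2h$ of $y$ with probability at most $8^{-d}$, if $K_1$ is large. Thus at least $j$ hits occur with prior probability at most $2T^j8^{-dj}\le2^{-dj}$.

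This bounds the probability of that event when $W$ is independent of $(H,\theta)$. By \eqref{eq:fano} and \eqref{eq:info}, its probability in the actual run is at most
\[
\frac{Cc_1d^2+\ln2}{dj\ln2}\le\frac12
\]
for small $c_1$, because $dj\ge\max\{3,d^2/6\}$. Let $\Pi_t$ project onto the orthogonal complement of the $x$-components of the hits in the first $t$ pairs. We have shown that $\E\operatorname{rank}\Pi\ge n/4$.

\paragraph{Little is learned about $\theta$.} Fix $W$. Then $\Pi_t$ is a function of the history before pair $t$, since that history determines the pair. Write $\Pi_t\nabla_\theta F=-\kappa(z)\Pi_tx$, where $\kappa(z)=\chi(z)\chi(s(z))$ takes values in $[0,1]$ and is $C/h$-Lipschitz. At each of the points $z,z'$ of pair $t$, either $\kappa$ vanishes or the projected $x$-component has norm at most $K_1h$. If, say, $\kappa(z)\ne0$, then
\[
\|\kappa(z)\Pi_tx-\kappa(z')\Pi_tx'\|\le|\kappa(z)-\kappa(z')|\,K_1h+\|x-x'\|\lesssim\|z-z'\|.
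\]
So $\Pi_t\nabla_\theta f$ has size $C\lambda h$ on pair $t$. Apply Lemma~\ref{lem:vt} for each $W$, and average using Jensen's inequality. By \eqref{eq:budget},
\[
\E\|\hat\theta-\theta\|^2\ge\frac{(n/4)^2}{10n^2/\tau^2+Cc_1d^2}\ge\frac{\tau^2}{320}.
\]
By \eqref{eq:growth}, the average error is at least $\lambda\tau^2/2560>\eps$. This proves part (b).\qed

\section{Proof of Theorem~\ref{th:reuse}}\label{app:reuse}

Here the parameter enters only through the distribution of a single plane wave. Even exact knowledge of a realization then leaves it uncertain.

\paragraph{The functions.} With a large constant $K$, put
\[
h=K\bar h_\mu,\qquad A=c_0\,\omega(h/\sqrt q),\qquad\tau=32\sqrt{\mu\eps}\,h/A.
\]
Then $d^2/\tau^2\asymp T_*$. Once $K$ and $c_0$ are fixed, the hypothesis $T_*\ge Cd^2$ makes $\tau$ as small a constant as we need. For $\|\theta\|\le\tau$, let $P_\theta$ be the law on the sphere of radius $\sqrt d$ with density proportional to $e^{\dotp\theta u}$. For independent $u_i\sim P_\theta$, define
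\[
\tilde f(x,i)=\mu\|x\|^2-A\sin\dotp{u_i}{x/h},\qquad f_\theta(x)=\mu\|x\|^2-s_\theta(x),\qquad s_\theta(x)=A\,\E_\theta\sin\dotp u{x/h}.
\]
The bound $\E e^{tX}\le e^{t^2/2}$ gives $\E_0(dP_\theta/dP_0-1)^2\le e^{2\tau^2}-1\lesssim\tau^2$. We use this with Cauchy--Schwarz twice.

First, $\|\dotp uv\|_{L^p(P_\theta)}\lesssim\sqrt q$ for unit vectors $v$. The noise increments therefore have $L^p$ norm $\lesssim A\min\{1,\sqrt q\|x-y\|/h\}$, and Assumption~\ref{as:noise} holds for small $c_0$. Second, $s_0\equiv0$ by symmetry, so
\[
\|D^js_\theta\|\lesssim A\tau h^{-j}=32\sqrt{\mu\eps}\,h^{1-j}\qquad(1\le j\le l+1).
\]
The minimizer solves $2\mu x^*=\nabla s_\theta(x^*)$, so $\|x^*\|\lesssim\sqrt{\eps/\mu}$. Thus Assumption~\ref{as:f} holds for large $K$.

The mean $\E_\theta u$ is parallel to $\theta$. With $t=\|\theta\|$, its length is $\E[X\sinh tX]/\E\cosh tX=t+\mathcal O(t^3)$. Since $\nabla s_\theta(0)=(A/h)\E_\theta u$,
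\begin{equation}\label{eq:loc}
\Big\|\frac{2\mu h}A\,x^*-\theta\Big\|\le C\tau\frac{\|x^*\|}h+C\tau^3\le\frac\tau8.
\end{equation}

\paragraph{The information.} Number the realizations in the order of first use, and put $U=\sum_{i\le S}(u_i-\E_\theta u)$. Then $\E_\theta\|U\|^2\le dS$. We claim that the history $H$ also satisfies
\begin{equation}\label{eq:fisher}
\E_\theta\big\|\E_\theta[U\mid H]\big\|^2\lesssim T.
\end{equation}
Fix $\theta\ne0$. By Jensen's inequality we may reveal more than $H$. At the first use of realization $i$, reveal $\dotp{u_i}\theta$. At each call $(x,i)$, reveal $\dotp{u_i}x$. Once more than $d/2$ linearly independent coordinates of $u_i$ are known, reveal all of $u_i$.

By rotational invariance and induction, the $u_i$ remain conditionally independent. The unknown component of each used $u_i$ is uniform on a sphere of radius at most $\sqrt d$ in the complement of its known directions. The conditional mean of $U$ is a martingale starting at zero, and its increments have the following conditional second moments.
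\begin{itemize}
\item Revealing $\dotp{u_i}\theta$ contributes at most $C$. This happens at most $T$ times.
\item Revealing one new orthonormal coordinate, when $k\le d/2$ are known, contributes at most $d/(d-k)\le2$. This happens at most $T$ times.
\item Revealing the remainder contributes at most $d$. This requires at least $d/4$ calls to that realization, so it happens at most $4T/d$ times.
\end{itemize}
Summing these contributions proves \eqref{eq:fisher}.

\paragraph{The error.} Let $\theta$ have density $\varpi$ with $n=d$. Let $\hat\theta$ be the projection of $2\mu h\hat x/A$ onto the ball of radius $\tau$. The vector $U$ is the score of $(u_1,\dots,u_S)$, so integration by parts gives
\[
d=\E\dotp{\hat\theta-\theta}{\nabla\ln\varpi(\theta)+U}.
\]
We may replace $U$ here by $\E_\theta[U\mid H]$. Therefore
\[
d\le\big(\E\|\hat\theta-\theta\|^2\big)^{1/2}\Big(\pi d/\tau+C\sqrt{\min\{T,dS\}}\Big).
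\]
Suppose that $\min\{T,dS\}\le cd^2/\tau^2$. Then $(\E\|\hat\theta-\theta\|^2)^{1/2}\ge\tau/4$. By \eqref{eq:loc},
\[
\big(\E\|\hat x-x^*\|^2\big)^{1/2}\ge\frac{A\tau}{16\mu h}=2\sqrt{\eps/\mu},
\]
so the average error is at least $2\eps$. Hence every $\eps$-accurate method has $\min\{T,dS\}\gtrsim T_*$. The bound involving $dS$ did not use \eqref{eq:fisher}, so it also holds for fully observed realizations.\qed

\begin{thebibliography}{99}

\bibitem{ACPT} Akhavan, A., Chzhen, E., Pontil, M., Tsybakov, A.B.: Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. J. Mach. Learn. Res. 25 (2024). arXiv:2306.02159

\bibitem{BP} Bach, F., Perchet, V.: Highly-smooth zero-th order online optimization. COLT (2016)

\bibitem{BL} Bobkov, S.G., Ledoux, M.: From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. Geom. Funct. Anal. 10 (2000)

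\bibitem{Bo} Borell, C.: Positivity improving operators and hypercontractivity. Math. Z. 180 (1982)

\bibitem{DJWW} Duchi, J.C., Jordan, M.I., Wainwright, M.J., Wibisono, A.: Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inf. Theory 61 (2015)

\bibitem{GL} Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. Bernoulli 1 (1995)

\bibitem{GY} Glasserman, P., Yao, D.D.: Some guidelines and guarantees for common random numbers. Manag. Sci. 38 (1992)

\bibitem{Ho} Horowitz, J.L.: A smoothed maximum score estimator for the binary response model. Econometrica 60 (1992)

\bibitem{LY} L'Ecuyer, P., Yin, G.: Budget-dependent convergence rate of stochastic approximation. SIAM J. Optim. 8 (1998)

\bibitem{LBG} Lobanov, A., Bashirov, N., Gasnikov, A.: The ``black-box'' optimization problem: zero-order accelerated stochastic method via kernel approximation. arXiv:2310.02371 (2023)

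\bibitem{Log} Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y., Gasnikov, A.: Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517 (2026)

\bibitem{MORSS} Mossel, E., O'Donnell, R., Regev, O., Steif, J.E., Sudakov, B.: Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. Israel J. Math. 154 (2006)

\bibitem{PT} Polyak, B.T., Tsybakov, A.B.: Optimal order of accuracy of search algorithms in stochastic optimization. Probl. Inf. Transm. 26 (1990)

\bibitem{RR} Rahimi, A., Recht, B.: Random features for large-scale kernel machines. NIPS (2007)

\bibitem{Ra} Rajaraman, N.: The price of hidden curvature. Preprint (2026). Cited from memory; no result of it is used.

\bibitem{Sh} Shamir, O.: An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. J. Mach. Learn. Res. 18 (2017)

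\bibitem{VBS} Vaswani, S., Bach, F., Schmidt, M.: Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS (2019)

\bibitem{Zh} Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276 (2026)

\end{thebibliography}

\end{document}
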